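# A Two-Permutation Test for Orbitopal Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berthold and Pfetsch state that orbitopal symmetries of a binary program can be detected in linear time from a leading system, and that detection is graph-isomorphism hard without one. We give a short, self-contained proof, with coefficients represented by integer labels. If the variable blocks are given, it suffices to test two permutations. If they are unknown, we find them in linear time, provided that every non-leading row lies within one block, as the original proof assumes. With unknown blocks and arbitrary rows, the problem is NP-complete.

&nbsp;

Many binary programs assign items to interchangeable objects, such as colors or machines. Their variables form a matrix whose columns, called blocks, can be permuted freely. Such a symmetry is called orbitopal, and the assignment constraints along the rows of the matrix form its leading system.

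Berthold and Pfetsch [3, Theorem 2.4] obtain linear time detection as follows. They encode the program as a colored graph, delete the leading constraints, decompose the remainder, and compare every component with the first one. Their decomposition lemma assumes that no remaining row meets two blocks. For arbitrary rows and given blocks, they prove the bound $O(qmN)$, for $q$ blocks, $m$ rows, and $N$ nonzeros [3, Proposition 2.2].

We use instead that every finite symmetric group is generated by two elements. For given blocks, this replaces the graph, the decomposition lemma, and the $q-1$ isomorphism tests by two comparisons of lists. It also yields the bound $O(N)$ for arbitrary rows.

The theorem in [3] does not specify whether the blocks are part of the input, so we treat unknown blocks as well. Here we keep the assumption on the rows and the use of connected components from [3]. We add a rule for assembling components into blocks, a step that is not described there. We also show that the assumption cannot be dropped unless $\mathcal P=\mathcal{NP}$. Our reduction from graph isomorphism is that of [3], with two extra vertices to cover unknown blocks.

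The tools are well known. Déharbe et al. [7] use a transposition and a cycle to test the invariance of logical formulas. The list comparison is due to Paige and Tarjan [9]; see also Cai and Paige [4]. In recent work, Anders et al. [1] detect such symmetries heuristically in SAT formulas, without a leading system, and verify a candidate by $q-1$ transpositions.

## 1 Orbitopal Symmetries of Binary Programs

This section fixes the input format and recalls the notions of [3]. Write $[k]=\{1,\dots,k\}$, and let $\mathfrak S(k)$ be the group of permutations of $[k]$. Consider the *binary program (BP)*

$$\min\{c^Tx \;:\; Ax\le b,\ x\in\{0,1\}^n\}. \tag{1}$$

A *row* is one of the $m$ inequalities, including its right-hand side. As in [3], the rows are distinct and $A$ has no zero row. We identify variables with their indices. A *symmetry* is a permutation of the variables that preserves $c$ and maps rows to rows. The symmetries form a group.

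The matrix $A$ is given by its $N$ nonzeros, and time is measured on a random access machine. Entries of $A$, $b$, and $c$ matter only up to equality. We assume that they are represented by integer labels of $O(\log N)$ bits, with equal labels exactly for equal values. These labels correspond to the colors in [3], whose computation is not counted there either.

**Definition 1.1.** *Let $\mathcal C=\{C_1,\dots,C_q\}$, $q\ge2$, be a partition of the variables into* blocks. *A* swap *of two blocks is a symmetry of order two that exchanges them and fixes all other variables. The partition $\mathcal C$ carries an* orbitopal symmetry *if every two blocks have a swap.*

**Definition 1.2.** *Fix such swaps. A constraint $\sum_{k\in S}x_k\bowtie\ell$ of the BP, with $\ell\in\mathbb N$ and $\bowtie\,\in\{\le,=,\ge\}$, is* leading *if $S$ is invariant under the swaps and has exactly one element in every block. Leading constraints whose supports partition $[n]$ form a* leading system.

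From now on, $\mathcal S$ denotes a set of constraints of this form whose supports $S_1,\dots,S_p$ partition $[n]$ into sets of size $q$. In particular, $m,n\le N$ whenever $\mathcal S$ is given. We say that $\mathcal C$ *fits* $\mathcal S$ if it carries an orbitopal symmetry with leading system $\mathcal S$.

Suppose that every $S_i\cap C_j$ consists of a single variable, and call it $x_{ij}$. Each $\tau\in\mathfrak S(q)$ then induces the permutation

$$\bar\tau\colon x_{ij}\mapsto x_{i\tau(j)}.$$

The only candidate for a swap of $C_j$ and $C_{j'}$ that preserves all $S_i$ is $\bar\tau$ with $\tau=(j\ j')$. Since the transpositions generate $\mathfrak S(q)$,

$$\mathcal C\text{ fits }\mathcal S\iff\bar\tau\text{ is a symmetry for all }\tau\in\mathfrak S(q). \tag{2}$$

The table $(x_{ij})$ thus describes the whole orbitopal symmetry.

We call $\mathcal C$ *separating* if every row outside $\mathcal S$ has all its variables in one block. This is the hypothesis of [3, Lemma 2.3].

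For example, let $x_{ij}$ assign job $i$ to machine $j$, with leading constraints $\sum_jx_{ij}=1$. Conflict rows $x_{ij}+x_{i'j}\le1$ stay within one block. Balancing rows $\sum_ix_{ij}-\sum_ix_{ij'}\le1$, imposed for all $j\ne j'$, preserve the symmetry, but the partition is no longer separating.

## 2 Complexity of the Detection Problem

We first record how to test a single permutation.

**Lemma 2.1.** *If $n\le N$, one can decide in $O(N)$ time whether a given permutation of the variables is a symmetry.*

*Proof.* Compare $c$ with its image. Write each row of the BP, and each row of the permuted BP, as a word: the right-hand side, the pairs (index, nonzero coefficient) by increasing index, and an end mark. One pass through the columns of each matrix produces these words. With labels written as a fixed number of digits, both the total length and the alphabet have size $O(N)$.

Distribute the words into buckets by their first letter, split each resulting group by the second letter, and so on up to the end mark. If we reuse one bucket array and visit only nonempty buckets, each letter costs constant time. The final groups consist of equal words. Since the rows are distinct, they are mapped to rows exactly if every group has two members. □

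We now prove the theorem of Berthold and Pfetsch. Parts (i) and (ii) give its linear time statement for known and unknown blocks, respectively.

**Theorem 2.2.** *For BPs represented as in Section 1, the following hold.*

*(i) Given $\mathcal S$ and $\mathcal C$, one can decide in $O(N)$ time whether $\mathcal C$ fits $\mathcal S$ and, if so, output the table $(x_{ij})$.*

*(ii) Given only $\mathcal S$, one can find in $O(N)$ time a separating partition that fits $\mathcal S$, or determine that there is none.*

*(iii) Graph isomorphism reduces in polynomial time to detecting an orbitopal symmetry in a BP without leading constraints, whether or not the blocks are given.*

*Proof.* (i) Fill in the table $(x_{ij})$, and reject unless every cell receives exactly one variable. The $\tau\in\mathfrak S(q)$ for which $\bar\tau$ is a symmetry form a subgroup. It equals $\mathfrak S(q)$ if and only if it contains the two generators

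$$(1\ 2)\qquad\text{and}\qquad(1\ 2\ \cdots\ q).$$

By (2), two applications of Lemma 2.1 decide the question.

(ii) Number the variables so that $S_i=\{(i-1)q+1,\dots,iq\}$. Link variables that share a row outside $\mathcal S$, and call the connected components *pieces*. A graph search finds them in $O(N)$ time, since it suffices to link consecutive variables of each row. Now apply (i) to the partition given by the following rule:

> Put each piece into the block whose number is congruent modulo $q$ to the smallest index in the piece.

This partition is separating, so a positive answer is correct.

Conversely, let some separating partition $\mathcal C^*$ fit $\mathcal S$, with table $(x_{ij})$. Each piece lies in a block of $\mathcal C^*$, so it has the form $P_{I,j}=\{x_{ij}:i\in I\}$. The symmetries $\bar\tau$ map pieces to pieces. Hence $P_{I,1},\dots,P_{I,q}$ are all pieces, and the sets $I$ partition $[p]$. The smallest indices of these $q$ pieces are the $q$ elements of $S_{\min I}$. The rule therefore puts $P_{I,j}$ into block $\tau_I(j)$ for some $\tau_I\in\mathfrak S(q)$.

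Let $\rho$ be the permutation that agrees with $\bar\tau_I$ on each $P_{I,j}$. It preserves $c$ and every $S_i$. Each row outside $\mathcal S$ lies in one piece and is thus mapped to a row. So $\rho$ is a symmetry, and it maps the computed partition to $\mathcal C^*$. The computed partition therefore satisfies (2), with the symmetries $\rho^{-1}\bar\tau\rho$.

(iii) Take disjoint graphs $G$ and $H$ with the same positive number of vertices. Add a vertex $g$ adjacent to all of $V(G)$ and a vertex $h$ adjacent to all of $V(H)$. Consider the BP

$$\min\ x_g+x_h\quad\text{s.t.}\quad x_u+x_v\le1\ \text{ for all edges }\{u,v\}\text{ of the resulting graph}.$$

An isomorphism $G\to H$ and its inverse, extended by $g\leftrightarrow h$, form a swap of the blocks $V(G)\cup\{g\}$ and $V(H)\cup\{h\}$.

Conversely, an orbitopal symmetry with any blocks has a swap that moves $g$. This swap is a graph automorphism, and the objective forces it to send $g$ to $h$. It thus maps the neighborhood $G$ of $g$ isomorphically onto the neighborhood $H$ of $h$. It also exchanges the two connected components, so it fixes no row. Hence no constraint is leading. □

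Some convention on the coefficients is necessary for a linear bound. Take $p=q=2$ and $c=0$. Besides the leading constraints, use the rows $x_{11}+\alpha x_{21}\le1$ for $\alpha\in X$ and $x_{12}+\beta x_{22}\le1$ for $\beta\in Y$. The blocks fit exactly if $X=Y$. For sets of $r$ unlabeled real numbers, algebraic computation trees need $\Omega(r\log r)$ steps to decide this [2].

It remains to show that "separating" cannot be deleted from (ii). We use the NP-completeness of the following problem [6, 8]: given a family $E$ of three-element subsets of a set $V$, decide whether $V$ has a 2-coloring in which no member of $E$ is monochromatic. The reduction is related to the hardness of finding fixed-point-free elements in permutation groups; see Cameron and Wu [5].

**Proposition 2.3.** *Given a BP and $\mathcal S$, deciding whether some partition, not necessarily separating, fits $\mathcal S$ is NP-complete, even for $q=3$.*

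*Proof.* Theorem 2.2(i) gives membership in $\mathcal{NP}$. Given $(V,E)$, introduce variables $y_{i,a}$ for $i\in V\cup E$ and $a\in\mathbb Z_3$, with objective zero. Let $\mathcal S$ consist of the constraints $\sum_ay_{i,a}\le1$. For each $e=\{u,v,w\}\in E$, add the 27 rows

$$y_{u,\alpha}+y_{v,\beta}+y_{w,\gamma}+y_{e,\alpha+\beta+\gamma}\le3,\qquad\alpha,\beta,\gamma\in\mathbb Z_3. \tag{3}$$

Note that three elements of $\{1,-1\}$ sum to zero in $\mathbb Z_3$ exactly if they are equal.

Suppose that a partition fits $\mathcal S$. The cyclic shift of its blocks acts on each $S_i$ as a 3-cycle, that is, as $y_{i,a}\mapsto y_{i,a+t_i}$ with $t_i=\pm1$. It maps the row (3) with $\alpha=\beta=\gamma=0$ to a row, so $t_u+t_v+t_w=t_e\ne0$. Hence $v\mapsto t_v$ is a coloring as required.

Conversely, take such a coloring $t\colon V\to\{1,-1\}$ and put $t_e=t_u+t_v+t_w\ne0$ in $\mathbb Z_3$. Define blocks by $x_{ij}=y_{i,jt_i}$ for $j\in\mathbb Z_3$. The cycle $j\mapsto j+1$ induces $y_{i,a}\mapsto y_{i,a+t_i}$, and the transposition $j\mapsto-j$ induces $y_{i,a}\mapsto y_{i,-a}$. Both preserve $\mathcal S$ and the rows (3). Since they generate $\mathfrak S(3)$, the partition fits. □

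A promise that fitting blocks exist does not help: a polynomial algorithm for finding them could be run with a time limit on any instance, and its output checked by Theorem 2.2(i). Unless $\mathcal P=\mathcal{NP}$, the linear time statement of [3] therefore does not extend to unknown blocks together with arbitrary rows.
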